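\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem*{dfn}{Definition}
\newtheorem*{note}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
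\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Self-dual solutions of Lasserre's hierarchy:\\ convergence can be logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a moment problem has several optimal measures, the solutions of its Lasserre
relaxations are only guaranteed to converge along a subsequence. This note studies one
particular solution of each relaxation: the endpoint of the central path of the homogeneous
self-dual embedding, written in the monomial basis and started at the identity. We consider
polynomial optimization with a unit ball constraint and finitely many regular minimizers, so
that all relaxations of large order $d$ are exact. If the feasible set has a non-isolated
point with a coordinate equal to $\pm1$, we prove that the whole sequence converges to an
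explicit measure, with error $O(1/\log^2d)$. This rate cannot be improved: it is the exact
order for a univariate quartic whose first relaxation already gives the minimum. Under an
explicit condition on the minimizers, a polylogarithmic lower bound holds in every dimension.
For the minimization of $x(1-x)$ on $[0,1]$, Tacchi observed numerically that the weight of
the minimizer $1$ seems to vanish. We show that in the self-dual solution it has exact order
$1/(d\log^2d)$.

\begin{center}\textbf{Keywords}\end{center}
Lasserre hierarchy; pseudo-moment sequences; self-dual embedding; central path; lower bounds;
prolate matrix.
\end{abstract}

\section{Introduction}

Let:
\begin{itemize}
\item $f\in\R[\vx]$ and $\vg=(g_1,\ldots,g_m)\in\R[\vx]^m$, with $\vx=(x_1,\ldots,x_n)$,
\item $\bK:=\{\vx\in\R^n:\vg(\vx)\ge\mathbf 0\}$ be nonempty and compact,
\item $\bZ$ be the set of minimizers of $f$ on $\bK$,
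\end{itemize}
and write the polynomial optimization problem (POP) as a generalized moment problem (GMP):
\begin{equation}\label{opt:pop}
f^\star:=\inf\Big\{\int f\,d\mu\ :\ \mu\in\mathcal M(\bK)_+,\ \int1\,d\mu=1\Big\}.
\end{equation}
Here $\mathcal M(\bK)_+$ is the cone of nonnegative Borel measures on $\bK$. The solutions
are the probability measures on $\bZ$.

\begin{ex}[Two problems with two minimizers]
We will keep in mind the following data:
\begin{align}
f&=x(1-x), & \vg&=(1,\ x(1-x),\ 1-x^2), & \bZ&=\{0,1\},\label{ex:one}\\
f&=x^2(4x-1)^2, & \vg&=(1,\ 1-x^2), & \bZ&=\{0,1/4\}.\label{ex:two}
\end{align}
In both cases, the first relaxation in Lasserre's hierarchy \cite{lasserre} has value
$f^\star=0$.
\end{ex}

In 2020, Tacchi \cite[Theorem 4]{tacchi} proved that optimal pseudo-moment sequences converge
for every GMP with ball constraints, bounded mass and a unique optimal measure. Without
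uniqueness he obtained a convergent subsequence \cite[Corollary 8]{tacchi}. He illustrated the
difference with \eqref{ex:one}. The solutions of each relaxation are the vectors
$(1,t,\ldots,t)$, $t\in[0,1]$, so that a sequence of solutions may oscillate. Yet the values of
$t$ computed by three interior point solvers appeared to tend to $0$ as the order grew. A proof
of this tendency, and its link with the algorithms, were left open in
\cite[Section 4]{tacchi}.

Later results do not cover this question. Polynomial rates are known for the distance from
optimal pseudo-moments to the \emph{set} of optimal measures of a POP \cite{schlosser}, and for
the values and feasible sets of a GMP with dual attainment \cite{gm}. In \eqref{ex:one}, the
distance to the optimal set is zero at all orders. The usual model for the output of an
interior point method, the analytic center of the optimal set (see \cite{hkr}), does not
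account for the observation either. In \eqref{ex:one} it maximizes $t(1-t)^2$, which gives
$t=1/3$ at all orders.

Solvers such as SeDuMi and Mosek are built on a different path, that of the \emph{homogeneous
self-dual embedding} \cite{ytm,krt,lsz}. This note determines how far
\cite[Corollary 8]{tacchi} can be improved for the endpoints of that path. Under three
assumptions, the subsequence can be replaced by the whole sequence, but the best general rate
is $1/\log^2d$. The first assumption is the one used in \cite{tacchi}.

\begin{asm}[Ball constraint]\label{asm:ball}
$g_1=1$ and $g_m=1-x_1^2-\ldots-x_n^2$.
\end{asm}

The second one makes the relaxations exact, so that slow convergence cannot come from a gap in
the optimal values. Let $\Sigma(\vg)$ be the cone of finite sums of polynomials $g_jp^2$.

\begin{asm}[Regular minimizers]\label{asm:reg}
The set $\bZ=\{\xi_1,\ldots,\xi_r\}$ is finite. For every $j$ and every $p\in\R[\vx]$ such that
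$g_jp$ vanishes on $\bZ$, there is $\epsilon>0$ with
$f-f^\star-\epsilon\,g_jp^2\in\Sigma(\vg)$.
\end{asm}

\begin{rem}[Classical optimality conditions]\label{rem:nie}
Suppose that Assumption \ref{asm:ball} holds and that, at every minimizer, the active gradients
are linearly independent and the strict complementarity and second order sufficiency conditions
hold. Theorems of Marshall and Nie state that $\bZ$ is then finite and
$f-f^\star\in\Sigma(\vg)$; see \cite[Theorem 9.5.3]{marshall} and
\cite[Theorems 2.4 and 3.1]{nie}.

Assumption \ref{asm:reg} follows. Indeed, on $\bK$ and near $\xi\in\bZ$, these conditions bound
$\|\vx-\xi\|^2$ and the active $g_j$ by a multiple of $f-f^\star$. Hence
$g_jp^2\le C(f-f^\star)$ on $\bK$. For small $\epsilon$, the cost $f-\epsilon g_jp^2$ has the
same minimum and minimizers as $f$. It satisfies the three conditions by continuity, so the same
theorems apply to it.
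\end{rem}

\section{Notations and theorem statement}

We first recall the relaxations and define their self-dual solutions. We then describe the
limit measure and state the last assumption. Adding a constant to $f$ changes none of these
objects, so from now on $f^\star=0$.

\begin{note}[Polynomials and matrices]
Let $\N^n_d:=\{\vk\in\N^n:|\vk|\le d\}$ and $\ve_d(\vx):=(\vx^\vk)_{\vk\in\N^n_d}$. A polynomial
in $\R_d[\vx]$ or $\C_d[\vx]$ is identified with its vector of coefficients. This defines
$\ip pq$, the norms $\|p\|_2$ and $\|p\|_1$, and the conjugate $\bar p$. For symmetric matrices,
$\ip XS:=\Tr(XS)$ and $S^+$ is the pseudo-inverse. The letters $c,C$ denote positive constants
that do not depend on $d$.
\end{note}

\begin{dfn}[Localizing and Gram matrices]
Let $d_j:=\lceil\deg g_j/2\rceil$. For $\vz\in\R^{\N^n_{2d}}$, let
$\mL_\vz(p):=\sum_\vk p_\vk z_\vk$. Let $X(\vz)$ be the block diagonal matrix whose block $j$
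represents the form $(p,q)\mapsto\mL_\vz(g_jpq)$ on $\R_{d-d_j}[\vx]$. For a symmetric
$S=\diag(S_1,\ldots,S_m)$ with the same block sizes, put
\[
\pi(S):=\sum_{j=1}^m g_j\ \ve_{d-d_j}^\top S_j\,\ve_{d-d_j},\qquad
\Sigma_d(\vg):=\{\pi(S):S\succeq0\}.
\]
Then $\ip{X(\vz)}S=\mL_\vz(\pi(S))$.
\end{dfn}

The moment relaxation of order $d$ of \eqref{opt:pop} is
\begin{equation}\label{opt:mom}
\inf\{\mL_\vz(f)\ :\ \vz\in\R^{\N^n_{2d}},\ z_{\mathbf 0}=1,\ X(\vz)\succeq0\}.
\end{equation}

\begin{dfn}[Self-dual solution]
Let $\cL$ be the vector space of the tuples $(X,S,\tau,\kappa)$ such that, for some
$\vu\in\R^{\N^n_{2d}}$,
\[
X=X(\vu),\qquad \tau=u_{\mathbf 0},\qquad \pi(S)=\tau f-\mL_\vu(f)-\kappa .
\]
For $\theta\in(0,1]$, let $X_\theta,S_\theta\succ0$ and $\tau_\theta,\kappa_\theta>0$ solve
\begin{equation}\label{eq:path}
(X_\theta,S_\theta,\tau_\theta,\kappa_\theta)-\theta\,(I,I,1,1)\in\cL,\qquad
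X_\theta S_\theta=\theta I,\qquad\tau_\theta\kappa_\theta=\theta .
\end{equation}
The \emph{self-dual solution} of \eqref{opt:mom} is the vector $\vz_d$ such that
$X(\vz_d)=\lim_{\theta\to0}X_\theta/\tau_\theta$, if there is one.
\end{dfn}

System \eqref{eq:path} is the central path of the standard self-dual embedding of
\eqref{opt:mom}, with $z_{\mathbf 0}=1$ substituted and with the identity as starting point.
It has exactly one solution for each $\theta$, whether or not \eqref{opt:mom} is strictly
feasible \cite{krt,lsz}.

\begin{dfn}[Poles and minimizers of least trace]
A \emph{pole} is one of the $2n$ points of the unit ball with a coordinate equal to $\pm1$. Let
$X^i:=X(\ve_{2d}(\xi_i))$ be the matrix of the Dirac measure $\delta_{\xi_i}$, and
\[
T_{d,i}:=\Tr X^i,\qquad T_d:=\min_iT_{d,i},\qquad
\nu_i:=\operatorname{card}\{j:g_j(\xi_i)>0\}.
\]
The minimizer $\xi_i$ has \emph{least trace} if $T_{d,i}/T_d\to1$ as $d\to\infty$. With
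$I^\star$ the set of such indices, we put
\[
\mu_\infty:=\sum_{i\in I^\star}\nu_i\,\delta_{\xi_i}\Big/\sum_{i\in I^\star}\nu_i .
\]
\end{dfn}

\begin{rem}[Computing the traces]\label{rem:trace}
If $\xi_i$ is a pole, then $T_{d,i}=\sum_jg_j(\xi_i)(d-d_j+1)$. Otherwise $T_{d,i}$ converges
geometrically to
\[
\sum_{j=1}^mg_j(\xi_i)\Big/\prod_{l=1}^n(1-\xi_{i,l}^2).
\]
Hence $1\le T_d\le Cd$, each ratio $T_{d,i}/T_d$ has a limit in $[1,\infty]$, and
$I^\star\ne\varnothing$. For $i\in I^\star$ the ratio is $1+O(1/d)$.
\end{rem}

\begin{asm}[Contact]\label{asm:contact}
Some pole is a non-isolated point of $\bK$.
\end{asm}

This holds for $[0,1]$, the unit ball and the standard simplex. The pole need not be a
minimizer.

\begin{thm}[Convergence of the self-dual solutions, and its limits]\label{thm:main}
Let Assumptions \ref{asm:ball} and \ref{asm:reg} hold. Put $\gamma:=2$ if $n=1$ and
$\gamma:=5n$ otherwise. For all large $d$, the self-dual solution $\vz_d$ exists and is the
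moment vector of a probability measure $\mu_d=\sum_iw_{d,i}\,\delta_{\xi_i}$. Moreover:
\begin{enumerate}
\item[(a)] If $\xi_i$ is not a pole, then $w_{d,i}\ge c/\log^\gamma d$.
\item[(b)] Under Assumption \ref{asm:contact}, the whole sequence converges:
\[
\max_{|\vk|\le2d}\Big|z_{d,\vk}-\int\vx^\vk\,d\mu_\infty\Big|\le\frac C{\log^2d}.
\]
\item[(c)] If, in addition, some minimizer is neither a pole nor of least trace, then
\[
\max_{|\vk|<r}\Big|z_{d,\vk}-\int\vx^\vk\,d\mu_\infty\Big|\ge\frac c{\log^\gamma d}.
\]
\end{enumerate}
\end{thm}

Bounds (b) and (c) match when $n=1$. For $n\ge2$ they do not, but (c) still excludes every
polynomial rate.

\begin{rem}[Contribution w.r.t. earlier work]
Exactness of the optimal pseudo-moments under optimality conditions is known \cite{bm}. The
description of the endpoint of \eqref{eq:path} as a center, for fixed $d$, follows the classical
argument for strictly complementary problems (see \cite{hkr}). We include short proofs of the
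versions that we need. The new part is the dependence on $d$.

An explicit trace penalty is suggested in \cite[Section 4]{tacchi} to enforce uniqueness. It is
also known that solver inaccuracy acts as a penalty \cite{lm} and can produce false rates
\cite{kocvara}. The effect studied here occurs in exact arithmetic, with no penalty in the cost.
The proof uses an eigenvalue count for the prolate matrix due to Karnik, Romberg and Davenport
\cite{krd}. A similar count is behind the low numerical rank of positive Hankel matrices
\cite{bt}.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}

Throughout this section, Assumptions \ref{asm:ball} and \ref{asm:reg} hold and $d$ is large. We
will see that the weights are governed by the number $\tau_d:=\lim_{\theta\to0}\tau_\theta$, and
then bound this number from both sides. Put
\[
V_j:=\{p\in\R_{d-d_j}[\vx]:g_jp=0\text{ on }\bZ\},\qquad V:=V_1\oplus\ldots\oplus V_m,\qquad
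h_l:=\prod_{i=1}^r(x_l-\xi_{i,l}).
\]
If $S\succeq0$ and $\pi(S)$ vanishes on $\bZ$, then the range of $S$ lies in $V$, because all
terms of $\pi(S)$ are nonnegative on $\bZ$. By Assumption \ref{asm:reg} with $p=0$, we can fix a
representation, independent of $d$,
\begin{equation}\label{eq:cert}
f=\sum_ag_{j_a}p_a^2,\qquad p_a\in V_{j_a}.
\end{equation}

We also need a dual form of \cite[Lemma 5]{tacchi}. By telescoping and the identity
$1-x_l^2=g_m+\sum_{l'\ne l}x_{l'}^2$, the polynomial $1-\vx^{2\vk}$ is a sum of $n|\vk|$ terms of
degree at most $2|\vk|$, each equal to $g_1$ or $g_m$ times a squared monomial. Moreover
\[
2(1\pm\vx^{\vk+\vk'})=(\vx^\vk\pm\vx^{\vk'})^2+(1-\vx^{2\vk})+(1-\vx^{2\vk'}).
\]
Multiplying by $h_l^2$, we obtain for $|\vk|\le2(d-r)$ that
\begin{equation}\label{eq:ball}
h_l^2\,(1\pm\vx^\vk)=\pi(S')\quad\text{for some }S'\succeq0\text{ with }\Tr S'\le Cd .
\end{equation}

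\begin{lem}[Strict complementarity]\label{lem:sc}
There is $S\succeq0$ with $\pi(S)=f$ and range $V$. The optimal solutions of \eqref{opt:mom} are
the moment vectors of the probability measures on $\bZ$.
\end{lem}

\begin{proof}
Let $V_j'$ be the set of $p\in V_j$ such that $f-\epsilon g_jp^2\in\Sigma_d(\vg)$ for some
$\epsilon>0$. It is a subspace, since $2p^2+2q^2=(p+q)^2+(p-q)^2$. We show that $V_j'=V_j$.

Divide $p\in V_j$ by $h_1,\ldots,h_n$. This writes $p$ as a linear combination of polynomials
$h_l\vx^\vk$ with $r+|\vk|\le d-d_j$, plus a remainder in $V_j$ of degree less than $r$ in each
variable. The remainders form a fixed finite dimensional space, which lies in $V_j'$ for large
$d$ by Assumption \ref{asm:reg}. The same assumption gives
$f-\epsilon h_l^2\in\Sigma_d(\vg)$, while \eqref{eq:ball} gives
$h_l^2(\|g_j\|_1-g_j\vx^{2\vk})\in\Sigma_d(\vg)$. Hence $h_l\vx^\vk\in V_j'$, and $V_j'=V_j$.
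Averaging the representations of $f$ attached to bases of the $V_j$ yields $S$.

It follows that \eqref{opt:mom} has value $0$, and that $X(\vz)$ vanishes on $V$ for every
optimal $\vz$. Let $\phi_1,\ldots,\phi_r$ be Lagrange polynomials of degree less than $r$ for
$\bZ$. For $p\in\R_d[\vx]$ we have $p-\sum_ip(\xi_i)\phi_i\in V_1$, and also
$\phi_i\phi_{i'}\in V_1$ if $i\ne i'$. Therefore
\[
\mL_\vz(pq)=\sum_i\mL_\vz(\phi_i^2)\,p(\xi_i)\,q(\xi_i)\qquad\text{for all }p,q\in\R_d[\vx],
\]
so $\vz$ comes from a probability measure on $\bZ$. The converse is clear.
\end{proof}

\begin{prop}[Endpoint of the path]\label{prop:end}
As $\theta\to0$, the path \eqref{eq:path} converges to a point
$(\tau_d\sum_iw_{d,i}X^i,\,S,\,\tau_d,\,0)$. Here $\tau_d>0$, the $w_{d,i}$ are positive with sum
$1$, $\pi(S)=\tau_df$, and $S$ has range $V$. There is a linear form $\ell$ on $\R_{2d}[\vx]$
such that
\begin{align}
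\ip{S^+-I}{S'}&=\ell(\pi(S'))&&\text{for all block diagonal symmetric $S'$ with range in $V$},
\label{eq:ell}\\
\nu_i/w_{d,i}&=\tau_d\,(T_{d,i}+1-\ell(f))-1&&\text{for }i=1,\ldots,r.\label{eq:w}
\end{align}
\end{prop}

\begin{proof}
Two elements of $\cL$ satisfy $\ip X{S'}=\tau'\mL_\vu(f)-\tau\mL_{\vu'}(f)-\tau\kappa'$, whence
\begin{equation}\label{eq:skew}
\ip X{S'}+\ip{X'}S+\tau\kappa'+\tau'\kappa=0 .
\end{equation}
Let $D$ be the size of $X$, let $Y_\theta:=\diag(X_\theta,S_\theta,\tau_\theta)$, and consider the
convex cone
\[
\cF:=\{t\,\diag(X(\vz),S',1)\ :\ t>0,\ \vz\text{ optimal},\ S'\succeq0,\ \pi(S')=f\}.
\]
Its elements, completed with $\kappa'=0$, belong to $\cL$. In \eqref{eq:skew}, pair the element
of $\cL$ given by \eqref{eq:path} first with itself and then with $Y'\in\cF$. This gives
\begin{equation}\label{eq:two}
\Tr Y_\theta+\kappa_\theta=(1+\theta)(D+1),\qquad\ip{Y_\theta^{-1}}{Y'}=\Tr Y'.
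\end{equation}
In particular the path is bounded, and $Y'\preceq(\Tr Y')\,Y_\theta$.

Let $Y=\diag(X,S,\tau)$ be an accumulation point as $\theta\to0$. Its range contains that of
every $Y'\in\cF$. Thus $\tau>0$, and $\kappa_\theta\to0$ along the subsequence. So
$X=\tau X(\vz)$ with $\vz$ feasible, and $\pi(S)=\tau(f-\mL_\vz(f))$. Evaluation at $\xi_1$ gives
$\mL_\vz(f)\le0$, hence $Y\in\cF$. The space $V_j^\perp$ is spanned by the vectors
$\ve_{d-d_j}(\xi_i)$ with $g_j(\xi_i)>0$, which are linearly independent. By Lemma \ref{lem:sc},
the range of $Y$ is therefore $W:=V^\perp\oplus V\oplus\R$, of dimension $D+1$, and all weights
$w_i$ of $\vz$ are positive.

The compression of $Y_\theta^{-1}$ to $W$ dominates the inverse of the compression of
$Y_\theta$. Passing to the limit in \eqref{eq:two}, we get
\[
\ip{Y^+-I}{Y'}\le0\quad\text{for all }Y'\in\cF,\qquad\text{with equality at }Y'=Y.
\]
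So $Y$ maximizes the strictly concave function $\log\det(Y'|_W)-\Tr Y'$ on $\cF$. It is thus
unique, and the path converges.

Now let $Y'=\diag(\sum_i\omega_iX^i,S',\sum_i\omega_i)$, where $\omega\in\R^r$, the range of
$S'$ lies in $V$, and $\pi(S')=(\sum_i\omega_i)f$. Then $Y\pm\epsilon Y'\in\cF$ for small
$\epsilon$, so $\ip{Y^+-I}{Y'}=0$. The case $\omega=0$ shows that $S'\mapsto\ip{S^+-I}{S'}$
factors through $\pi$, which is \eqref{eq:ell}. By the linear independence above,
$\ip{X^+}{X^i}=\nu_i/(\tau w_i)$. Taking for $\omega$ the $i$-th unit vector gives
$\nu_i/(\tau w_i)-T_{d,i}+\ell(f)+1/\tau-1=0$, which is \eqref{eq:w}.
\end{proof}

From now on, $S$ and $\ell$ are those of Proposition \ref{prop:end}. Put
$\Lambda_d:=\tau_dT_d$ and $s_d:=\tau_d(T_d+1-\ell(f))-1$. Then \eqref{eq:w} reads
\begin{equation}\label{eq:weights}
w_{d,i}=\frac{\nu_i}{s_d+\Lambda_d\,(T_{d,i}/T_d-1)},\qquad\text{with}\quad
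1\le s_d\le\sum_i\nu_i .
\end{equation}
The first bound on $s_d$ follows from $w_{d,i}\le1$ for an index with $T_{d,i}=T_d$, and the
second from $\sum_iw_{d,i}=1$. They imply
\begin{equation}\label{eq:lf}
\ell(f)\le2T_d\qquad\text{and}\qquad\Lambda_d\le\tau_d\,\ell(f)+C .
\end{equation}
Taking for $S'$ a rank one matrix, and then $S$ itself, in \eqref{eq:ell}, we also get
\begin{align}
\ip{S_j^+p}p&=\|p\|_2^2+\ell(g_jp^2)\qquad(p\in V_j),\label{eq:form}\\
\tau_d\,\ell(f)&=\sum_j(\dim V_j-\Tr S_j).\label{eq:deficit}
\end{align}

Let $\cJ$ be the ideal generated by $h_1^2,\ldots,h_n^2$. The monomials of degree less than $2r$
in each variable form a basis of $\R[\vx]/\cJ$.

\begin{lem}[Polynomial growth of the multiplier]\label{lem:growth}
There is $C_0$ such that $|\ell(q)|\le d^{C_0}\|q\|_1$ for all $q\in\cJ\cap\R_{2d}[\vx]$, and
$|\ell(fq)|\le d^{C_0}\|q\|_1$ for all $q\in\R_d[\vx]$.
\end{lem}

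\begin{proof}
By \eqref{eq:ell}, $\ell(\pi(S'))\ge-\Tr S'$ whenever $S'\succeq0$ and $\pi(S')$ vanishes on
$\bZ$. Fix $p$, independent of $d$, with $g_jp=0$ on $\bZ$. Apply this inequality to $g_jp^2$ and
to a fixed representation of $f-\epsilon g_jp^2$. With \eqref{eq:lf}, we obtain
\begin{equation}\label{eq:fixed}
|\ell(g_jp^2)|=O(T_d)=O(d).
\end{equation}
Applying it to \eqref{eq:ball} then gives $|\ell(h_l^2\vx^\vk)|\le\ell(h_l^2)+Cd=O(d)$,
uniformly for $|\vk|\le2(d-r)$.

If $|a|\le1$ and $\deg q\le2d$, the quotient of $q$ by $x_l-a$ has $\|\cdot\|_1$-norm at most
$2d\|q\|_1$. Successive divisions by $h_1^2,\ldots,h_n^2$ thus give
\[
q=\sum_lq_lh_l^2+\rho,\qquad\deg q_l\le\deg q-2r,\qquad\|q_l\|_1,\ \|\rho\|_1\le d^C\|q\|_1,
\]
where $\rho$ has degree less than $2r$ in each variable. If $q\in\cJ$ then $\rho=0$, and the
first claim follows.

For the second claim, $f(q-\rho)\in\cJ$, so it remains to bound $\ell(f\vx^\vk)$ for finitely
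many fixed $\vk$. This follows from \eqref{eq:cert}, \eqref{eq:fixed} and
$4\vx^\vk=(\vx^\vk+1)^2-(\vx^\vk-1)^2$.
\end{proof}

The next lemma will show that almost all of the dimensions in \eqref{eq:deficit} have a
negligible or negative contribution.

\begin{lem}[Subspaces on which $p\bar p$ is small]\label{lem:null}
Fix $A>0$ and let $d'\le d$. There are $O(\log^\gamma d)$ mutually orthogonal subspaces of
$\C_{d'}[\vx]$, whose sum has codimension $O(\log^\gamma d)$, such that every $p$ in any one of
them satisfies $\|p\bar p\|_1\le d^{-A}\|p\|_2^2$.
\end{lem}

\begin{proof}
\emph{Intervals.} On the space $E$ of complex univariate polynomials of degree less than $N$,
consider the Hermitian form $\frac1{2\pi}\int_0^\pi|p(e^{\mathrm it})|^2dt$. Up to a diagonal
unitary change of basis, its matrix is the prolate matrix of size $N$ and bandwidth $1/4$. Given
$\epsilon\in(0,1/2)$, split $E=E^-\oplus E^0\oplus E^+$ according to whether the eigenvalues lie
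in $[0,\epsilon]$, $(\epsilon,1-\epsilon)$ or $[1-\epsilon,1]$. By \cite[Theorem 1]{krd},
\begin{equation}\label{eq:krd}
\dim E^0\le2\Big\lceil\frac1{\pi^2}\log(4N)\log\frac4{\epsilon(1-\epsilon)}\Big\rceil .
\end{equation}

\emph{Boxes.} The polynomials with exponents in a box $B=\prod_{a=1}^b\{0,\ldots,N_a-1\}$ form a
space $E_1\otimes\ldots\otimes E_b$. It is the orthogonal sum of
$E_1^0\otimes\ldots\otimes E_b^0$ and of the $2b$ subspaces
\begin{equation}\label{eq:tensor}
E_1^0\otimes\ldots\otimes E_{a-1}^0\otimes E_a^\pm\otimes E_{a+1}\otimes\ldots\otimes E_b .
\end{equation}
Let $P$ belong to \eqref{eq:tensor}. Cut the unit torus in two halves according to the sign of
$\operatorname{Im}\zeta_a$. On one of them, the integral of $|P|^2$ for the normalized Haar
measure is at most $\epsilon\|P\|_2^2$. Conjugation exchanges the halves, so the Cauchy--Schwarz
inequality on each half gives
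\[
\int|P\bar P|=\int|P(\zeta)|\,|P(\bar\zeta)|\le2\sqrt\epsilon\,\|P\|_2^2 .
\]
This bounds every coefficient of $P\bar P$, so that
$\|P\bar P\|_1\le2^{b+1}\operatorname{card}(B)\sqrt\epsilon\,\|P\|_2^2$.

Let $\alpha:B\to\N^n_{d'}$ be injective and affine. Then
$P\mapsto p:=\sum_{\vl\in B}P_\vl\,\vx^{\alpha(\vl)}$ is an isometry for $\|\cdot\|_2$. Since
$\alpha(\vl)+\alpha(\vl')$ depends only on $\vl+\vl'$, we have
$\|p\bar p\|_1\le\|P\bar P\|_1$. Also $\operatorname{card}(B)\le(d+1)^n$. For $b\le2n$ and
$\epsilon$ a suitable negative power of $d$, the images of the spaces \eqref{eq:tensor} therefore
satisfy the required inequality. By \eqref{eq:krd}, their sum has codimension $O(\log^{2b}d)$
among the polynomials with exponents in $\alpha(B)$. If $n=1$, we take $b=1$ and the proof is
complete.

\emph{Simplices.} For $n\ge2$, it suffices to partition $\N^n_{d'}$ into $O(\log^nd)$ such sets
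$\alpha(B)$ with $b\le2n$. The affine change of variables $y_l:=k_1+\ldots+k_l+l-1$ identifies
$\N^n_{d'}$ with the integer tuples
\[
0\le y_1<\ldots<y_n<y_{n+1}:=d'+n .
\]
Write the $y_l$ as binary words of a common length $O(\log d)$. Group the tuples according to
the lengths of the longest common prefixes of $y_l$ and $y_{l+1}$, for $l=1,\ldots,n$. There are
$O(\log^nd)$ groups.

Within a nonempty group, the prefix tree of the $n+1$ words has a fixed shape. It has $n$
branchings, where the digits $0$ and $1$ are forced, and $2n+1$ unbranched paths of fixed,
possibly zero, lengths. The words on the paths leading to $y_{n+1}$ are prescribed. The other
words, at most $2n$ of them, are arbitrary and independent. Read each of these as a binary
integer. These integers range over a box, and $(y_1,\ldots,y_n)$ is an injective affine function
of them.
\end{proof}

\begin{prop}[Upper bound on $\Lambda_d$]\label{prop:up}
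One has $\Lambda_d\le C\log^\gamma d$.
\end{prop}

\begin{proof}
By \eqref{eq:lf} and \eqref{eq:deficit}, it suffices to bound each $\dim V_j-\Tr S_j$ from
above. We work in the complexification of $V_j$, where \eqref{eq:form} holds with $p\bar p$ in
place of $p^2$. On this space $S_j\succ0$ and $S_j+S_j^+\succeq2I$. So every unit vector $p$
satisfies
\begin{equation}\label{eq:unit}
1-\ip{S_jp}p\le\min\{1,\ \ell(g_jp\bar p)\}.
\end{equation}
Apply Lemma \ref{lem:null} with $d'=d-d_j$ and $A=C_0+n$. Intersect each subspace with the
complexification of $\cJ$, which lowers its dimension by at most $(2r)^n$. Take orthonormal
bases of these intersections, and complete their union to an orthonormal basis of the
complexification of $V_j$. This requires $O(\log^\gamma d)$ additional vectors.

For each of the other $O(d^n)$ basis vectors, $g_jp\bar p\in\cJ$, and Lemma \ref{lem:growth}
gives $\ell(g_jp\bar p)\le Cd^{-n}$. Summing \eqref{eq:unit} over the basis proves the claim.
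\end{proof}

For the reverse bound, we write $1$ as a sum of squares with bounded total coefficient norm, in
which about $\log^2d$ terms have a peak of fixed height near the pole.

\begin{prop}[Lower bound on $\Lambda_d$]\label{prop:low}
Under Assumption \ref{asm:contact}, one has $\Lambda_d\ge c\log^2d$.
\end{prop}

\begin{proof}
We may assume that the pole is $(1,0,\ldots,0)$. The compact semialgebraic set $\bK$ has finitely
many connected components, so the component of the pole contains another point. Hence the
projection of $\bK$ on the first axis contains an interval $[\beta,1]$ with $\beta<1$.

Let $q\in\R[x_1]$ have degree at most $d/2$, and let $\vx\in\bK$. With $p_a$ and $j=j_a$ as in
\eqref{eq:cert}, we have $p_aq\in V_j$. The Cauchy--Schwarz inequality and $\pi(S)=\tau_df$ give
\[
g_j(\vx)\,(p_aq)(\vx)^2
\le\ip{S_j^+p_aq}{p_aq}\ \big(g_j\,\ve_{d-d_j}^\top S_j\,\ve_{d-d_j}\big)(\vx)
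\le\ip{S_j^+p_aq}{p_aq}\ \tau_df(\vx).
\]
Sum over $a$, and use \eqref{eq:form} and $\|p_aq\|_2\le\|p_a\|_1\|q\|_2$. Then divide by
$f(\vx)$, which is positive outside the finite set $\bZ$. By continuity,
\begin{equation}\label{eq:point}
q(t)^2\le\tau_d\,\big(\ell(fq^2)+C\|q\|_2^2\big)\qquad\text{for all }t\in[\beta,1].
\end{equation}

Put $\eta:=d^{-1/4}$, $\lambda:=\log(1/\eta)$ and $M:=\lfloor\lambda^2/(4\pi^2)\rfloor$. Consider
the Dirichlet kernel and the nodes
\[
\Delta(u):=\frac1{2M+1}\sum_{|k|\le M}e^{2\pi\mathrm iku/\lambda},\qquad
u_b:=\frac{b\lambda}{2M+1}\quad(0\le b\le2M).
\]
Expanding the squares shows that $\sum_b\Delta(u-u_b)^2=1$ for all $u\in\C$. If
$|\operatorname{Im}u|\le\pi/2$, then $|\Delta(u)|\le e^{\pi^2M/\lambda}\le\eta^{-1/4}$.

On the disc $|t|<1+\eta^2$, the function $v(t):=(1+\eta^2-t)/\eta$ has positive real part. So
$|\operatorname{Im}\log v|<\pi/2$, and $G:=1/(1+v)$ satisfies $|G|<1$. The functions
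\[
F_b:=G\,\Delta(-\log v-u_b)\quad(0\le b\le2M),\qquad F_{2M+1}:=\sqrt{1-G^2}
\]
are analytic on this disc, have real Taylor coefficients, and satisfy $\sum_bF_b^2=1$. We extend
the coefficient norms to power series. A geometric series gives
$\|G\|_2^2=\eta^2/((1+\eta+\eta^2)^2-1)\le\eta$. By Parseval's identity, for large $d$,
\[
\sum_{b=0}^{2M+1}\|F_b\|_2^2\le(2M+1)\,\eta^{1/2}+2\le3 .
\]
For $b\le2M$, the point $t_b:=1+\eta^2-\eta e^{-u_b}$ lies in $[1-\eta,1]\subset[\beta,1]$, and
$F_b(t_b)=G(t_b)\ge1/2$.

Let $q_b$ be the Taylor polynomial of $F_b$ of degree $\lfloor d/2\rfloor$. The $F_b$ are bounded
by $d$ on a disc of radius $1+d^{-1/2}$. For large $d$, Cauchy's estimates thus give
$\|F_b\|_1\le d^2$ and $\|F_b-q_b\|_1\le e^{-\sqrt d/3}$. Consequently
\[
q_b(t_b)^2\ge\frac15\quad(b\le2M),\qquad\Big\|1-\sum_bq_b^2\Big\|_1\le e^{-\sqrt d/4}.
\]
By Lemma \ref{lem:growth}, $\ell(f\sum_bq_b^2)\le\ell(f)+1$. We add the inequalities
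\eqref{eq:point} for all the $q_b$, at the points $t_b$ and $t_{2M+1}:=1$. With \eqref{eq:lf} and
$T_d\ge1$, we find
\[
\frac{2M+1}5\le\tau_d\,(\ell(f)+1+3C)\le(3+3C)\,\Lambda_d .
\]
Since $M\sim\log^2d/(64\pi^2)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:end} gives $\vz_d$ and $\mu_d$. If $\xi_i$ is not a pole, then
$T_{d,i}/T_d$ is bounded, and (a) follows from \eqref{eq:weights} and Proposition \ref{prop:up}.

For (b), we use \eqref{eq:weights} and Remark \ref{rem:trace}. If $i\notin I^\star$, Proposition
\ref{prop:low} gives $w_{d,i}=O(\log^{-2}d)$. If $i\in I^\star$, Proposition \ref{prop:up} gives
$w_{d,i}=\nu_i/s_d+O(d^{-1}\log^\gamma d)$. The weights sum to one, so
$\sum_{i\in I^\star}\nu_i/s_d=1+O(\log^{-2}d)$. Thus $\mu_d-\mu_\infty$ has total variation
$O(\log^{-2}d)$. This proves (b), because $|\vx^\vk|\le1$ on $\bK$.

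For (c), let $\xi_i$ be the minimizer in question and $\phi_i$ its Lagrange polynomial, of degree
less than $r$. Then $\int\phi_i\,d(\mu_d-\mu_\infty)=w_{d,i}$, and (a) applies.
\end{proof}

\section{Discussing the examples and the contact Assumption \ref{asm:contact}}

We now return to the two problems of the introduction.

\begin{cor}[Exact orders]\label{cor:ex}
In both problems, $\mu_d$ converges to $\delta_0$. More precisely:
\begin{enumerate}
\item[(i)] For \eqref{ex:two}, $z_{d,1}=\Theta(1/\log^2d)$.
\item[(ii)] For \eqref{ex:one}, $z_{d,1}=\Theta(1/(d\log^2d))$. Moreover, $z_{1,1}=1/3$ and
$0<z_{d,1}<1/(d+1)$ for all $d\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Both minimizers are interior with $f''>0$, so Remark \ref{rem:nie} applies. The traces at
$0$ and $1/4$ tend to $2$ and $31/15$. Hence $\mu_\infty=\delta_0$, and we conclude by Theorem
\ref{thm:main}(b) and (c).

(ii) By the Markov--Luk\'acs theorem, $\Sigma_d(\vg)$ contains all polynomials of degree at most
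$2d$ that are nonnegative on $[0,1]$. A polynomial vanishing at $0$ and $1$ is bounded there by a
multiple of $f$. This gives Assumption \ref{asm:reg}, and the first claim of Lemma \ref{lem:sc}
for every $d\ge1$. The second claim holds for every $d\ge1$ by \cite[Proposition 9]{tacchi}. The
linear independence used in Proposition \ref{prop:end} also holds for every $d\ge1$, so that
proposition applies at all orders.

The pairs $(\nu_i,T_{d,i})$ are $(2,2)$ at $0$ and $(1,d+1)$ at $1$. The weight of $1$ is
$t:=z_{d,1}$, and \eqref{eq:w} becomes
\[
\frac2{1-t}=\tau_d\,(3-\ell(f))-1,\qquad\frac1t=\frac2{1-t}+\tau_d\,(d-1).
\]
For $d=1$ this gives $t=1/3$. Propositions \ref{prop:up} and \ref{prop:low} give
$\tau_d=\Theta(\log^2d)$, and the order of $t$ follows from \eqref{eq:weights}.

In the identity $\pi(S)=\tau_df$, the first and third terms are divisible by $x^2$. Comparing the
coefficients of $x$ yields $\ip{S_21}1=\tau_d$. Since $1\in V_2$, equation \eqref{eq:form} and the
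Cauchy--Schwarz inequality give $1+\ell(f)=\ip{S_2^+1}1\ge1/\tau_d$. The first equation above
then shows that $2<4\tau_d-2$, that is, $\tau_d>1$. The second one gives $1/t>d+1$.
\end{proof}

For \eqref{ex:two}, bringing $z_{d,1}$ within $\epsilon$ of its limit thus takes the order
$d=\exp(\Theta(\epsilon^{-1/2}))$, although the optimal value is found at $d=2$.

\begin{rem}[Comparison with the computations of \cite{tacchi}]
Multiplying by $d+1$ the values of $z_1$ reported for \eqref{ex:one} in \cite[Table 1]{tacchi}
gives:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$d$ & 1 & 5 & 10 & 15 & 20\\ \hline
Mosek & 0.65 & 0.66 & 0.91 & 0.90 & 0.90\\ \hline
SeDuMi & 0.79 & 1.26 & 1.05 & 1.36 & 1.30\\ \hline
\end{tabular}
\end{center}
Both rows show the factor $1/d$, while the logarithmic factor is not visible at these orders. All
twenty Mosek values satisfy the bound $1/(d+1)$, and the SeDuMi values exceed it by a factor of
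at most $1.5$. Our results concern the exact path \eqref{eq:path}. An actual solver has its own
scaling and follows its path only approximately, so we prove nothing about its output. The third
solver in \cite{tacchi}, CSDP, does not use the embedding.
\end{rem}

Finally, Assumption \ref{asm:contact} cannot be removed from Theorem \ref{thm:main}(b). It is
enough to add to \eqref{ex:two} one constraint that is inactive at both minimizers.

\begin{prop}[A problem without contact]\label{prop:nocontact}
Let $f=x^2(4x-1)^2$ and $\vg=(1,\ 1-2x^4,\ 1-x^2)$. Assumptions \ref{asm:ball} and \ref{asm:reg}
hold and $\mu_\infty=\delta_0$, but $\mu_d(\{1/4\})\ge c$ for all large $d$.
\end{prop}

\begin{proof}
Remark \ref{rem:nie} applies, and the traces at $0$ and $1/4$ tend to $3$ and $25/8$. By
\eqref{eq:weights} and \eqref{eq:lf}, it suffices to bound $\tau_d\,\ell(f)$ from above. Let $P$
be the orthogonal projector on $V$. From $S+S^+\succeq2P$, \eqref{eq:deficit} and \eqref{eq:ell},
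we get $\tau_d\,\ell(f)\le\ell(\pi(P))$.

A direct computation gives $\pi(I)=3+2x^2-x^{2d-2}-2x^{2d}$. Each block of $I-P$ projects on the
span of the orthogonal polynomials $1$ and $\sum_{k=1}^{d-d_j}4^{-k}x^k$, whose normalized
versions are bounded in $\|\cdot\|_1$. Hence $\|\pi(P)\|_1\le C$. Moreover $\pi(P)=fq$ with
$\deg q\le2d-4$. Since $1/f$ has an absolutely convergent Laurent series on the unit circle,
$\|q\|_1\le C$.

It remains to bound $y_k:=\ell(fx^k)$ for $k\le2d-4$. Let $h:=x(4x-1)$, so that $f=h^2$ and
$\|h\|_2^2=17$. The left side of \eqref{eq:form} is nonnegative. With $p=hx^k$ in the first two
blocks and $p=h$ in the third, this gives
\[
y_{2k}\ge-17,\qquad2y_{2k+4}\le y_{2k}+17,\qquad y_2\le y_0+17,
\]
whenever the indices are at most $2d-4$. As $y_0\le2T_d\le C$, the $y_{2k}$ are uniformly
bounded. With $p=h\,(x^k\pm x^{k+1})$ in the first block, we get
$2|y_{2k+1}|\le y_{2k}+y_{2k+2}+68$. Thus $\ell(\pi(P))\le C$.
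\end{proof}

\section{Conclusion}

For a POP satisfying Assumptions \ref{asm:ball}--\ref{asm:contact}, the self-dual solutions
converge without any uniqueness assumption, and their limit is carried by the minimizers of least
trace. This proves, for the exact self-dual path, the tendency observed in \cite{tacchi}. The
error is $O(1/\log^2d)$, and a quartic on $[-1,1]$ shows that no better general rate holds.
Finite convergence of the hierarchy is therefore compatible with logarithmic convergence of its
self-dual solutions.

We have not determined the exact power of the logarithm for $n\ge2$, nor whether the self-dual
solutions always converge when Assumption \ref{asm:contact} fails. The cases of infinitely many
minimizers and of other GMP instances are also left open.

\end{document}
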